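# A Short Proof of a Corrected Convergence Theorem for Variational Inequalities on the Solution Set of Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Anh and Kuno proposed a projected subgradient method for a strongly monotone, Lipschitz continuous variational inequality on the solution set of a pseudomonotone and paramonotone Ky Fan inequality in $\mathbb R^n$. Their convergence theorem is false as stated. It requires summable upper-level steps, and for each admissible choice of parameters it fails on a one-dimensional problem. For solvable problems, we prove that the same iteration converges when these steps are instead non-summable and negligible relative to the lower-level steps. The proof consists of one estimate, one compactness argument and a scalar recursion. Keeping the other parameter conditions, we also determine exactly which upper-level steps give convergence on all such problems.

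**Keywords** Variational inequalities · Ky Fan inequalities · Projected subgradient method · Step sizes · Counterexample

**Mathematics Subject Classification (2010)** 65K10 · 90C25

## 1 Introduction

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex. The bifunction $f:C\times C\to\mathbb R$ vanishes on the diagonal and is convex and subdifferentiable in its second argument. The associated *Ky Fan inequality* has the solution set
$$S=\{z\in C:\ f(z,x)\ge0\ \ \forall x\in C\}.$$
Given $F:C\to\mathbb R^n$, Problem $VIKF(F,f,C)$ asks for a point
$$x^*\in S\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in S.\tag{1.1}$$
Minimum-norm problems, where $F(x)=x$, and lexicographic variational inequalities, where $f(x,y)=\langle G(x),y-x\rangle$, are of this form.

Anh, Anh and Kuno [1] alternate a normalized subgradient step for $f$, of the kind studied by Santos and Scheimberg [10], with a projected step of size $\mu\xi_k$ along $-F$. Their main result [1, Theorem 3.1] asserts convergence to $x^*$ under conditions that include $\sum\xi_k<\infty$. **That statement is false, so we cannot prove it as printed.** For $C=\mathbb R$, $f=0$, $F(x)=x$, $\mu=1$, $\xi_k=(k+2)^{-2}$ and $x^0=1$, the iterates tend to $1/2$, whereas $x^*=0$. The proof of Claim 4 in [1] replaces $\xi_k$ by the non-summable sequence $\beta_k$ that controls the subgradient step. Making the same replacement in the algorithm does not repair the result (Example 4.2).

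The appropriate step-size regime is known from bilevel convex minimization: the upper-level steps should be non-summable but negligible relative to the lower-level steps. See Cabot [4], Solodov [11], and Helou and Simões [6]. The closest work on (1.1) is that of Vuong, Strodiot and Nguyen [12], who extended a method of Maingé [9] and proved strong convergence of projected viscosity subgradient methods in Hilbert spaces. We claim no novelty for this regime, or for the fact that methods of this type converge under it.

Convergence proofs in this area commonly bound the iterates and then distinguish whether their distance to the solution is eventually monotone. The non-monotone case is treated with Maingé's subsequence lemma [8]; see [2] for a recent instance. The analysis in [6] instead has two stages, one for each level.

The proof below needs no preliminary bound on the iterates, no subsequence lemma and no separate proof that the iterates approach $S$. As in [6], the lower-level decrease dominates away from $S$. The simplification comes from splitting the strong monotonicity of $F$ into two parts. One gives a contraction, and the other confines all unfavorable iterates to a compact set disjoint from $S$.

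Write
$$\partial_2^\epsilon f(x,x)=\{w\in\mathbb R^n:\ \langle w,y-x\rangle\le f(x,y)+\epsilon\ \ \forall y\in C\}.$$
We use the assumptions of [1] in the following form.

- **(A₁)** Each $f(x,\cdot)$ is convex and lower semicontinuous. When $\epsilon_k\searrow0$, the chosen subgradients $w^k\in\partial_2^{\epsilon_k}f(x^k,x^k)$ are bounded along every bounded subsequence of $\{x^k\}$.
- **(A₂)** For each solution $x^*$ of (1.1), $f$ is pseudomonotone with respect to $x^*$ (Definition 2.1), and $f(y,x^*)=f(x^*,y)=0$ implies $y\in S$ (paramonotonicity).
- **(A₃)** Each $f(\cdot,y)$ is upper semicontinuous on $C$.
- **(A₄)** Problem (1.1) has a solution $x^*$.
- **(A₅)** $F$ is strongly monotone with modulus $\beta>0$ and has Lipschitz constant $L$.

By (A₅), $x^*$ is unique. In [1], (A₄) reads $S\ne\emptyset$, and the proof then starts from a solution $x^*$. The two forms agree if $f$ is pseudomonotone on all of $C$. Indeed, $S$ is then closed and convex [3], and a continuous strongly monotone variational inequality on a nonempty closed convex set is solvable [5]. In general solvability must be assumed: for $C=\mathbb R$, $f(x,y)=(x^2-1)(y-x)$ and $F(x)=x$, we have $S=\{-1,1\}$, Problem (1.1) has no solution, and (A₂) is vacuous.

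Section 2 states the algorithm and two elementary lemmas. Section 3 proves the corrected theorem, and then two supplements: the exact range of valid step sizes, and what survives with summable steps. Section 4 gives the counterexamples. No result of [1] is used.

## 2 Preliminaries

The only properties of the metric projection $\Pr_C$ that we need are that it is nonexpansive and fixes the points of $C$.

**Definition 2.1** The bifunction $f$ is *pseudomonotone on $C$* if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0$$
for all $x,y\in C$. It is *pseudomonotone with respect to $x^*$* if this implication holds whenever one of $x,y$ equals $x^*$.

The second notion is not defined in [1]. We include both orders of the arguments because Claim 3 there needs both in order to apply paramonotonicity.

**Algorithm 1** (The iteration of [1])

*Step 0.* Take $x^0\in C$, $\mu>0$ and positive sequences satisfying
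$$\begin{cases}\beta_k\le1,\quad\sum\beta_k=\infty,\quad\sum\beta_k^2<\infty,\quad\xi_k<1,\\ \epsilon_k\searrow0,\quad\sum\beta_k\epsilon_k<\infty,\quad\lambda:=\inf_k\lambda_k>0.\end{cases}\tag{2.1}$$

*Step 1.* For $k=0,1,\dots$, choose $w^k\in\partial_2^{\epsilon_k}f(x^k,x^k)$ and set
$$\alpha_k=\frac{\beta_k}{\max\{\lambda_k,\|w^k\|\}},\qquad y^k=\Pr\nolimits_C(x^k-\alpha_kw^k),\qquad x^{k+1}=\Pr\nolimits_C\big(y^k-\mu\xi_kF(y^k)\big).$$

The parameter conditions of [1] are (2.1) together with $\mu<2\beta/L^2$ and $\sum\xi_k<\infty$. We put $\sigma_k:=\beta_k/\lambda_k$. Directly from Step 1,
$$\alpha_k\le\sigma_k\le\beta_k/\lambda,\qquad\|y^k-x^k\|\le\alpha_k\|w^k\|\le\beta_k\to0.\tag{2.2}$$

**Lemma 2.2** *Assume (A₁)–(A₅) and (2.1).*

(a) *$f(x,x^*)\le0$ for $x\in C$, with strict inequality if $x\notin S$.*

(b) *For each bounded $K\subseteq C$ there is $c>0$ such that $\alpha_k\ge c\sigma_k$ whenever $x^k\in K$.*

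*Proof* (a) Since $f(x^*,x)\ge0$, pseudomonotonicity gives $f(x,x^*)\le0$. If $f(x,x^*)=0$, it also gives $f(x^*,x)\le0$. Both values then vanish, so $x\in S$.

(b) By (A₁), there is $W$ with $\|w^k\|\le W$ whenever $x^k\in K$. For these indices, $\max\{\lambda_k,\|w^k\|\}\le(1+W/\lambda)\lambda_k$. ∎

The next lemma is standard (cf. Xu [13]).

**Lemma 2.3** *Let $a_k,e_k,d\ge0$ and $\sum e_k<\infty$. Suppose that, for all large $k$, $t_k\in[0,1]$ and*
$$a_{k+1}\le(1-t_k)a_k+t_kd+e_k.$$
*Then $\{a_k\}$ is bounded. If $\sum t_k=\infty$, then $\limsup a_k\le d$.*

*Proof* For large $p$, induction on $k\ge p$ gives
$$a_k-d\le a_p\prod_{j=p}^{k-1}(1-t_j)+\sum_{j=p}^{k-1}e_j.$$
This proves boundedness. If $\sum t_k=\infty$, the product tends to $0$ as $k\to\infty$, and we then let $p\to\infty$. ∎

## 3 Convergence Results

**Theorem 3.1** *Assume (A₁)–(A₅), (2.1) and*
$$\sum_{k=0}^\infty\xi_k=\infty,\qquad\frac{\xi_k}{\sigma_k}\to0.\tag{3.1}$$
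*Then, for every $\mu>0$, the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 1 both converge to $x^*$.*

Replacing $F$ by $\mu F$ preserves (1.1) and (A₅), so we take $\mu=1$ in the proofs of this section. Set
$$u=F(x^*),\qquad a_k=\|x^k-x^*\|^2,\qquad t_k=\tfrac\beta2\xi_k,$$
$$\varphi(x)=-2\langle u,x-x^*\rangle-\tfrac\beta2\|x-x^*\|^2.$$
The quadratic $\varphi$ is bounded above and has compact superlevel sets. By (1.1), $\varphi\le0$ on $S$. We prove the theorem in three claims.

**Claim 1** If $\xi_k\to0$, then for all large $k$,
$$a_{k+1}\le(1-t_k)a_k+\alpha_kf(x^k,x^*)+\xi_k\big(\varphi(x^k)+r_k\big)+e_k,\tag{3.2}$$
where $r_k:=2\beta_k\|u\|+2\xi_k\|u\|^2$ tends to $0$ and $e_k:=2\beta_k\epsilon_k/\lambda+\beta_k^2$ is summable.

*Proof* Nonexpansiveness, the definition of $w^k$ and (2.2) give
$$\|y^k-x^*\|^2\le\|x^k-x^*-\alpha_kw^k\|^2\le a_k+2\alpha_kf(x^k,x^*)+e_k.\tag{3.3}$$
Put $v=y^k-x^*$. By (A₅),
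$$\langle F(y^k),v\rangle\ge\beta\|v\|^2+\langle u,v\rangle,\qquad\|F(y^k)\|^2\le2L^2\|v\|^2+2\|u\|^2.$$
Let $k$ be so large that $2L^2\xi_k\le\beta$ and $\beta\xi_k\le\frac12$. Using $\|y^k-x^k\|\le\beta_k$ in the last line, we obtain
$$\begin{aligned}a_{k+1}&\le\|v-\xi_kF(y^k)\|^2\\&\le(1-2\beta\xi_k+2L^2\xi_k^2)\|v\|^2-2\xi_k\langle u,v\rangle+2\xi_k^2\|u\|^2\\&\le(1-\beta\xi_k)\|v\|^2-2\xi_k\langle u,x^k-x^*\rangle+\xi_kr_k.\end{aligned}$$
Now insert (3.3). Since $f(x^k,x^*)\le0$ and $\frac12\le1-\beta\xi_k\le1$, this yields (3.2). ∎

**Claim 2** For every $\delta>0$ there is $m>0$ such that
$$\varphi(x^k)\ge\delta\ \Longrightarrow\ \alpha_kf(x^k,x^*)\le-m\sigma_k.$$

*Proof* The set $K=\{x\in C:\varphi(x)\ge\delta\}$ is compact and disjoint from $S$, and we may suppose it nonempty. By (A₃) and Lemma 2.2(a), $f(\cdot,x^*)$ attains a negative maximum on $K$. Apply Lemma 2.2(b). ∎

**Claim 3** Under (3.1), $x^k\to x^*$ and $y^k\to x^*$.

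*Proof* Fix $\delta>0$. For all large $k$,
$$\alpha_kf(x^k,x^*)+\xi_k\varphi(x^k)\le\delta\xi_k.$$
Indeed, if $\varphi(x^k)<\delta$, this follows from $f(x^k,x^*)\le0$. Otherwise Claim 2 bounds the left side by $-m\sigma_k+\xi_k\sup\varphi$, which is eventually negative by (3.1).

Since $\xi_k\to0$ by (3.1) and (2.2), Claim 1 now gives
$$a_{k+1}\le(1-t_k)a_k+2\delta\xi_k+e_k$$
for all large $k$. By Lemma 2.3, $\limsup a_k\le4\delta/\beta$. As $\delta$ is arbitrary, $x^k\to x^*$, and $y^k\to x^*$ by (2.2). ∎

This completes the proof of Theorem 3.1. One admissible choice of parameters is
$$\lambda_k=1,\qquad\beta_k=(k+1)^{-2/3},\qquad\epsilon_k=\xi_k=(k+2)^{-1}.$$
More generally, whenever $\sum\sigma_k=\infty$, the choice $\xi_k=\sigma_k/(1+\sigma_0+\dots+\sigma_k)$ satisfies (3.1), by the Abel–Dini theorem on divergent series.

We turn to the two supplements, which use one further estimate. If $\xi_k\to0$, then (3.2), the upper bound on $\varphi$ and Lemma 2.3 show that $\{x^k\}$ is bounded. Hence $\{w^k\}$ and $\{F(y^k)\}$ are bounded, and
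$$\|x^{k+1}-x^k\|\le\alpha_k\|w^k\|+\xi_k\|F(y^k)\|=O(\sigma_k+\xi_k).\tag{3.4}$$

The first supplement shows that the only possible improvement of (3.1) is to require its second condition in an averaged form. For $\theta>0$, define
$$q_k(\theta)=\sup_{N\ge k}\ \sum_{j=k}^{N-1}(\xi_j-\theta\sigma_j)\in[0,\infty],$$
where an empty sum is $0$. Under (3.1), $q_k(\theta)=0$ for all large $k$.

**Theorem 3.2** *Fix $\mu>0$ and sequences satisfying (2.1). The following are equivalent.*

(i) *Whenever (A₁)–(A₅) hold, Algorithm 1 gives $x^k\to x^*$ and $y^k\to x^*$ from every starting point.*

(ii) *$\sum\xi_k=\infty$, and $q_k(\theta)\to0$ for every $\theta>0$.*

*The equivalence remains true if (i) is restricted to problems with $\mu<2\beta/L^2$.*

*Proof* Examples 4.1 and 4.2 below, which satisfy $\mu<2\beta/L^2$, show that (i) implies (ii).

Assume (ii). For each $\theta$ and all large $k$, the definition of $q_k$ gives
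$$\xi_k\le\theta\sigma_k+q_k(\theta)-q_{k+1}(\theta).\tag{3.5}$$
In particular $\xi_k\to0$, so (3.2) and (3.4) hold. Fix $\delta>0$, take $m$ from Claim 2, and put $h_k=\max\{\varphi(x^k)-2\delta,0\}$. Since $\varphi$ is Lipschitz on bounded sets, there is $M>0$ with
$$h_k\le M,\qquad|h_{k+1}-h_k|\le|\varphi(x^{k+1})-\varphi(x^k)|\le M(\sigma_k+\xi_k)\to0.\tag{3.6}$$

Set $\theta=m/(2M)$, $q_k=q_k(\theta)$ and $V_k=a_k+q_kh_k$. Adding such a vanishing correction is the perturbed Lyapunov function device of stochastic approximation [7]. In (3.2), use $\varphi(x^k)\le2\delta+h_k$ and bound $\xi_kh_k$ by (3.5). This gives
$$V_{k+1}\le(1-t_k)V_k+\big(2\delta+r_k+\tfrac\beta2q_kh_k\big)\xi_k+e_k+R_k,$$
where
$$R_k=\alpha_kf(x^k,x^*)+\theta\sigma_kh_k+q_{k+1}(h_{k+1}-h_k).$$

Let $k$ be large. If $\varphi(x^k)<\delta$, then $h_k=h_{k+1}=0$ by (3.6), so $R_k\le0$. Otherwise, Claim 2 and (3.6) give
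$$R_k\le-\tfrac m2\sigma_k+Mq_{k+1}(\sigma_k+\xi_k)\le Mq_{k+1}\xi_k.$$
Therefore $V_{k+1}\le(1-t_k)V_k+3\delta\xi_k+e_k$ for all large $k$. Lemma 2.3 yields $\limsup a_k\le\limsup V_k\le6\delta/\beta$. Letting $\delta\to0$ and using (2.2) proves (i). ∎

The second supplement describes what remains true with the summable steps of [1]. Its proof is the usual quasi-Fejér argument (cf. [10]).

**Proposition 3.3** *Assume (A₁)–(A₅), (2.1) and $\sum\xi_k<\infty$, and let $f$ be pseudomonotone on all of $C$. Then $\{x^k\}$ and $\{y^k\}$ have a common limit $\bar x\in C$. If $\sum\sigma_k=\infty$, then $\bar x\in S$.*

*Proof* By (2.2), it suffices to consider $\{x^k\}$. If $\sum\sigma_k<\infty$, this sequence is Cauchy by (3.4).

Suppose that $\sum\sigma_k=\infty$. The only properties of $x^*$ used in Claim 1 were $x^*\in C$ and $f(\cdot,x^*)\le0$. Hence, for each $z\in S$, there is $M_z>0$ such that, for large $k$,
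$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\alpha_k|f(x^k,z)|+M_z\xi_k+e_k.$$
The last two terms are summable. Thus $\|x^k-z\|$ converges and $\sum\alpha_k|f(x^k,z)|<\infty$.

By Lemma 2.2(b), $\sum\alpha_k=\infty$. So along some subsequence $f(x^k,x^*)\to0$ and $x^k\to\bar x\in C$. By (A₃) and Lemma 2.2(a), $\bar x\in S$. Taking $z=\bar x$ shows that the whole sequence converges. ∎

Finally, consider lexicographic variational inequalities, where $f(x,y)=\langle G(x),y-x\rangle$ with $G:C\to\mathbb R^n$ continuous. Then (A₃) holds, and so does (A₁) for the choice $w^k=G(x^k)$. Theorem 3.1 specializes as follows.

**Corollary 3.4** *For this bifunction, assume (A₂), (A₄), (A₅), (2.1) and (3.1). Then, for any $x^0\in C$ and $\mu>0$, both sequences defined by*
$$y^k=\Pr\nolimits_C\Big(x^k-\frac{\beta_kG(x^k)}{\max\{\lambda_k,\|G(x^k)\|\}}\Big),\qquad x^{k+1}=\Pr\nolimits_C\big(y^k-\mu\xi_kF(y^k)\big)$$
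*converge to $x^*$.*

## 4 Numerical Illustration

Both examples are computed exactly. Fix any $\mu>0$ and any sequences satisfying (2.1). In each example $C=\mathbb R$, the bifunction is continuous and pseudomonotone on $C$, and $\partial_2^\epsilon f(x,x)$ is a singleton. Moreover $\beta=L=1/\mu$, so $\mu<2\beta/L^2$. The counterexamples therefore do not depend on how the assumptions of [1] are read.

**Example 4.1** Let $f=0$ and $F(x)=x/\mu$. Then $S=\mathbb R$, $x^*=0$, $w^k=0$, and (A₁)–(A₅) hold. Starting from $x^0=1$,
$$x^k=y^k=\prod_{j=0}^{k-1}(1-\xi_j).$$
Since $0<\xi_j<1$, this tends to $0$ if and only if $\sum\xi_j=\infty$. Thus [1, Theorem 3.1] fails for every choice of parameters that it allows. Table 1 compares two step-size rules.

**Table 1** Exact iterates in Example 4.1, where $x^*=0$

| $\xi_k$ | $x^k$ | $k=9$ | $k=99$ | $k=999$ | Limit |
|---|---|---|---|---|---|
| $(k+2)^{-2}$ | $\frac{k+2}{2(k+1)}$ | 0.55 | 0.505 | 0.5005 | $1/2$ |
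| $(k+2)^{-1}$ | $\frac1{k+1}$ | 0.1 | 0.01 | 0.001 | $0$ |

**Example 4.2** Let $f(x,y)=x(y-x)$ and $F(x)=(x-1)/\mu$. Then $S=\{0\}$, $x^*=0$ and $w^k=x^k$. Since $f(x,y)+f(y,x)=-(x-y)^2$, Assumptions (A₁)–(A₅) hold. The iteration gives
$$x^{j+1}-x^j=\xi_j(1-y^j)-\alpha_jx^j.$$
Suppose that $x^j\to0$, and fix $\theta>0$. By (2.2), for large $j$ we have $1-y^j\ge\frac12$ and $\alpha_j|x^j|\le\frac\theta2\sigma_j$. Hence
$$\xi_j-\theta\sigma_j\le2(x^{j+1}-x^j).$$
Summing gives, for large $k$,
$$0\le q_k(\theta)\le2\sup_{N\ge k}(x^N-x^k)\to0.$$
Together with Example 4.1, this proves that (i) implies (ii) in Theorem 3.2.

The examples have two further consequences.

(a) If $\xi_k=\beta_k$, then $\xi_k-\frac\lambda2\sigma_k\ge\frac12\beta_k$, so $q_k(\lambda/2)=\infty$. In Example 4.2 the iterates then fail to converge to $x^*$, whatever the starting point. This is the step-size rule of [1, Algorithm 2], so [1, Theorem 3.2] is also false. Corollary 3.4 replaces it.

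(b) Condition (ii) of Theorem 3.2 forces $\sum\beta_k/\lambda_k=\infty$. Hence, given $\beta_k,\lambda_k,\epsilon_k$ as in (2.1), some choice of $\{\xi_k\}$ gives convergence on all problems satisfying (A₁)–(A₅) if and only if this series diverges. When it does, Theorem 3.1 already covers such a choice.
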